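# A short proof of the minimal number of layers of a perceptron that sorts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zwietering, Aarts and Wessels determined how many layers a hard-limiting perceptron needs to sort $n\ge3$ real numbers, with the answer given in 0-1 indicator form. The minimum is three if the position of each number is requested (ABSSORT), and two if the smallest number and the cyclic successor of each number are requested (RELSORT). We give a short, self-contained proof of this result, with the same numbers of units. The lower bound for ABSSORT comes from four explicit inputs on which each hidden unit depends on one variable only. The upper bound for RELSORT comes from subtracting two ranks modulo $n$.

**Keywords:** multi-layered perceptrons, number of layers, ranks, exclusive-or, sorting

## 1 Introduction

How many layers a given task requires is a basic question about feedforward networks. For the hard-limiting response function, one layer cannot compute the exclusive-or of two bits; see Minsky & Papert [6]. Two layers compute every Boolean function, but on real inputs they are weaker than three. Geometric obstructions to two layers are given by Gibson & Cowan [3] and by Brightwell, Kenyon & Paugam-Moisy [1], who discuss exclusive-or configurations both near a point and at infinity. For networks with a linear output unit, see Khalife, Cheng & Basu [4] and Kong, Chen, Langer & Schmidt-Hieber [5]. The latter mention the exclusive-or of two signs as an example.

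Zwietering, Aarts & Wessels [8] showed that sorting exhibits this difference: for $n\ge 3$, ABSSORT needs exactly three layers and RELSORT exactly two. Their networks count the outcomes of pairwise comparisons, an idea used earlier by Preparata [7] and Chen & Hsieh [2]. Their proof has two substantial steps. To exclude two layers for ABSSORT, they quote a geometric criterion involving two balls and a half-space [8, Lemma 3]. To solve RELSORT, they replace the requirement of a single cycle by local conditions [8, Lemma 4], translate these into inequalities on triples of numbers, and add up the inequalities.

In this paper we remove both steps. The usual argument for a geometric criterion of this kind compares the jumps of the network across one hyperplane at two places, chosen to avoid all other hidden hyperplanes. We simply make one input large. A hidden unit then either ignores that input or is decided by it, and the classical exclusive-or argument applies. For RELSORT we observe that the difference of two ranks, reduced modulo $n$, is an affine function of the comparisons, so that one unit can test whether it equals 1.

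The networks themselves are those of [8], and so is the short verification of the three-layered one. The use of exclusive-or as an obstruction is also old. Our contribution is the two shortened arguments, in Sections 3.2 and 3.3. No result from the literature is needed in the proofs.

Section 2 fixes the model and expresses both problems in terms of ranks. Section 3 gives a construction and a matching lower bound, first for ABSSORT and then for RELSORT. Section 4 contains some remarks on the assumptions.

## 2 Preliminaries

Let $\theta(\lambda)=1$ for $\lambda\ge0$ and $\theta(\lambda)=0$ for $\lambda<0$. An $m$-layered perceptron ($m$-LP) has $m$ layers of finitely many units, the last layer holding the outputs. Each unit applies $\theta$ to an affine function, with arbitrary real coefficients, of the outputs of the preceding layer. The first layer reads the input $x\in\mathbb R^n$. We write $[P]$ for the truth value, 0 or 1, of a statement $P$.

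As in [8], ties are broken by index. For a given $x$ we write $i\preceq j$ if $x_i<x_j$, or if $x_i=x_j$ and $i\le j$. This is the lexicographic order of the pairs $(x_i,i)$, hence a total order on $\{1,\dots,n\}$.

**Formulation 1 (ABSSORT)** Given $x\in\mathbb R^n$, find a permutation $\pi$ with $\pi(1)\preceq\dots\preceq\pi(n)$.

**Formulation 2 (RELSORT)** Given $x\in\mathbb R^n$, find the $\preceq$-smallest index $s$ and a permutation $\alpha$, consisting of one cycle of length $n$, such that $i\preceq\alpha(i)$ for every $i$ other than the $\preceq$-largest index $l$.

Define the comparisons and the ranks by
$$
h_{ij}=[\,i\preceq j\,],\qquad r_j=\sum_{k=1}^n h_{kj}.
$$

**Lemma 1** *Each problem has exactly one solution, given by*
$$
\pi(i)=j\iff r_j=i,\qquad s=i\iff r_i=1,\qquad \alpha(i)=j\iff r_j-r_i\equiv1\pmod n .
$$

**Proof**
The indices can be listed in $\preceq$-increasing order in exactly one way, and $j$ has position $r_j$ in this list. This settles $\pi$ and $s$. If $\alpha$ is a solution, then $\alpha(l),\alpha^2(l),\dots,\alpha^n(l)=l$ contains each index once, and it increases because $l$ occurs only at the end. It is therefore the sorted list. Thus $\alpha$ sends each entry of that list to the next, and the last to the first. Conversely, this mapping is a solution. ∎

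## 3 Main Results

We use the output representation of [8]. A perceptron solves ABSSORT if, for all $x\in\mathbb R^n$, its outputs are $y_{ij}=[\pi(i)=j]$. It solves RELSORT if they are $u_i=[s=i]$ and $w_{ij}=[\alpha(i)=j]$. Here $i,j=1,\dots,n$.

Both constructions have the same first layer, which consists of the $\frac12n(n-1)$ units
$$
h_{ij}=\theta(x_j-x_i),\qquad i<j. \tag{1}
$$
Since $h_{ii}=1$ and $h_{ji}=1-h_{ij}$ for $i<j$, *all comparisons and all ranks are affine functions of the outputs of this layer.*

Both lower bounds assume $n\ge3$ and use inputs of the form
$$
x=(p,0,q,1,\dots,1),\qquad p,q\neq0, \tag{2}
$$
with $n-3$ trailing ones. For these inputs
$$
r_2=1+[p<0]+[q<0]. \tag{3}
$$

### 3.1 A 3-LP for ABSSORT

Following [8], take as second layer the $n^2$ units $g_{ij}=\theta(r_j-i)$, and let $g_{n+1,j}$ denote the constant 0. Then $g_{ij}-g_{i+1,j}=[r_j=i]$, so by Lemma 1
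$$
y_{ij}=\theta(g_{ij}-g_{i+1,j}-1).
$$
These units form the third layer, and we obtain the first theorem.

**Theorem 1** *There is a 3-LP for ABSSORT whose layers have $\frac12n(n-1)$, $n^2$ and $n^2$ units.*

### 3.2 No 2-LP for ABSSORT

Let $n\ge3$ and suppose that a 2-LP solves ABSSORT. On the inputs (2) its output $y_{22}$ equals $\theta(F(p,q))$, where
$$
F(p,q)=c_0+\sum_{k=1}^N c_k\,\theta(a_kp+b_kq+e_k)
$$
and the fixed inputs have been absorbed in the constants $e_k$. By Lemma 1 and (3), $y_{22}=1$ precisely when exactly one of $p,q$ is negative. Hence
$$
F(p,q)\ge0\iff pq<0. \tag{4}
$$

Choose a positive integer $T$ such that $|b_k|T>|a_k|+|e_k|$ for every $k$ with $b_k\ne0$, and consider the four points $p=\pm1$, $q=\pm T$. A hidden unit with $b_k=0$ depends only on $p$. A hidden unit with $b_k\neq0$ equals $\theta(b_kq)$ at these points, so it depends only on $q$. Each term of $F$ therefore contributes equally to the two sides of
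$$
F(1,T)+F(-1,-T)=F(1,-T)+F(-1,T). \tag{5}
$$
By (4) the left side is negative and the right side is non-negative, a contradiction.

A 1-LP is excluded as well, because a second layer could copy its outputs: $\theta(z-1)=z$ for $z\in\{0,1\}$. We have shown the following.

**Theorem 2** *For $n\ge3$, no perceptron with fewer than three layers solves ABSSORT, regardless of its number of units.*

### 3.3 A 2-LP for RELSORT

Put
$$
d_{ij}=r_j-r_i+n\,h_{ji}.
$$
We have $|r_j-r_i|\le n-1$, and the last term adds $n$ precisely when $r_j-r_i\le0$. Thus $d_{ij}$ is the representative of $r_j-r_i$ modulo $n$ in $\{1,\dots,n\}$. By Lemma 1, $u_i=[r_i=1]$ and $w_{ij}=[d_{ij}=1]$. As $r_i$ and $d_{ij}$ are at least 1, this says
$$
u_i=\theta(1-r_i),\qquad w_{ij}=\theta(1-d_{ij}).
$$
Both arguments of $\theta$ are affine in the outputs of the layer (1), which gives the next theorem.

**Theorem 3** *There is a 2-LP for RELSORT with $\frac12n(n-1)$ hidden units and $n(n+1)$ output units.*

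For $n\ge2$ the outputs $w_{ii}$ vanish, and omitting them leaves $n^2$ output units.

### 3.4 No 1-LP for RELSORT

Let $n\ge3$ and suppose that a 1-LP solves RELSORT. On the inputs (2) we then have $u_2=\theta(L(p,q))$ with $L$ affine. By Lemma 1 and (3), $u_2=1$ precisely when $p$ and $q$ are both positive. So $L$ is negative at $(3,-1)$ and at $(-1,3)$, but non-negative at their midpoint $(1,1)$. This is impossible, and the last theorem follows.

**Theorem 4** *For $n\ge3$, no 1-LP solves RELSORT.*

## 4 Concluding Remarks

Theorems 1–4 together give the main result of [8]: for $n\ge3$ the minimal number of layers is three for ABSSORT and two for RELSORT, and both minima are attained with $O(n^2)$ units. The assumption $n\ge3$, which is implicit in [8], is necessary. For $n=2$ every $y_{ij}$ equals $\theta(h_{12}-1)$ or $\theta(-h_{12})$, so two layers solve ABSSORT.

The four inputs in Section 3.2 are integer vectors. Theorem 2 therefore holds even if correctness is required only on $\mathbb Z^n$. This contrasts with *bounded* integers, for which two layers suffice, as noted in [8].

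Large inputs are not essential when the inputs are real: Theorem 2 also holds on $[-1,1]^n$. Choose $\tau\in(0,1)$ with $\pm b_k\tau+e_k\neq0$ for every $k$ with $b_k\neq0$. Then choose $\varepsilon\in(0,1)$ with $\varepsilon|a_k|<|\pm b_k\tau+e_k|$ for these $k$ and both signs. On the points $p=\pm\varepsilon$, $q=\pm\tau$ each hidden unit again depends on one variable only, and the same contradiction results.

Finally, Theorem 2 remains true if the output units may also read the inputs directly. Such connections add to $F$ a constant, a multiple of $p$ and a multiple of $q$, and each of these satisfies (5).
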